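# A $T^{3/4}$ Barrier for Learning to Search from Binary Detections, Even with a Known Likelihood Map

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that repeatedly searches for movable objects can learn how likely it is to spot each object from each location, and plan accordingly. Rudra et al. (2022) give a $\tilde O(\sqrt T)$ regret bound for this approach, using an approximate path length that ignores overlaps between visibility discs. We determine the worst-case rate for the exact path length, up to a logarithmic factor. The robot has a fixed start, places $k$ vantage points freely, receives only binary detections, and pays a penalty for missing the object. Object positions have bounded densities.

For every $k$ and every sufficiently large penalty, there is an empty room in which every planner has worst-case regret $\Omega(n^{1/4}T^{3/4})$ for $n$ objects, **even if it is given the exact likelihoods**. A planner without this information attains $O(n^{1/4}T^{3/4}\log T)$ in every polygonal scene. If paths are instead required to cover the whole map, the lower bound persists for $k=9$, scaled by the scene diameter, in scenes that depend on the horizon.

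## 1 Introduction

In object-goal navigation, a robot must find a named object in an indoor environment. When the object is often moved, its position is naturally treated as random. Rudra et al. [1] learn a *likelihood map*, which gives the probability of spotting the object from each navigable point. They use it to set the weights of a minimum latency problem [2], whose solution is the robot's route. Their model first defines the loss as the distance travelled until the object is spotted. It then replaces this loss by an approximation that ignores overlapping views, and their $\tilde O(\sqrt T)$ regret bound concerns the approximation.

Related learning problems fall into two groups, discrete and continuous. In the discrete group, regret of order $\sqrt T$ is optimal for ranking a finite set [3] and for cascading bandits with independent items [4, 5]. Perrault et al. [6] study learning to search a finite graph.

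In the continuous group, Lipschitz bandits in dimension $m$ have regret $\tilde\Theta(T^{(m+1)/(m+2)})$ [7]. For $k$ vantage points in the plane, this gives the upper bound $\tilde O(T^{(2k+1)/(2k+2)})$. Grant et al. [8] obtain Bayesian regret $\tilde O(T^{2/3})$ for sensors on an interval that report event locations. In bilateral trade with bounded densities, costly informative actions force regret $T^{3/4}$ [9]. We know of no earlier lower bound for search in which the detection probability of every single vantage point is given.

In this paper, we ask whether the guarantee of [1] can be extended to the exact loss, by any algorithm. It cannot. Under the binary feedback of their theoretical model, the optimal worst-case exponent is $3/4$ for every fixed $k$. Perfect knowledge of the likelihood map does not lower it.

The argument has four steps.

1. We build perturbations of the object's density that leave every likelihood unchanged but favor one hidden vantage point. They come from the classical fact that plane waves at the zeros of a Bessel function integrate to zero over every unit disc [10]. See [11] for related cancellations in integral geometry.
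2. We build a room with a two-dimensional family of optimal paths, among which the favored point can hide.
3. We bound the information that any path reveals about this point. This combines the needle-in-a-haystack method of [7] with an averaged chi-square estimate in the spirit of [12].
4. For the upper bound, we shift each path by a small random vector. Smoothing by random actions is a familiar device [13]. Here it makes the problem an almost exactly linear bandit whose dimension does not depend on $k$.

Section 2 gives the model, the algorithm and the theorems. Section 3 explains the lower-bound construction, and Section 4 discusses limitations. All proofs are in Appendix A.

## 2 Model and Algorithm

**Model.** We follow [1]. The map is a compact set $\mathcal X\subset\mathbb R^2$, and the robot moves in a connected feasible set $\mathcal F\subseteq\mathcal X$. We write $\mathrm{dist}$ for shortest-path distance in $\mathcal F$, and $D_M$ for the diameter of $\mathcal F$ in this distance. The visibility range is the unit of length, so
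$$V(x)=\{y\in\mathcal X:\|y-x\|\le1\}.$$

There are $n$ objects. The position of object $i$ has an unknown density $f_i\le f_{\max}$ on $\mathcal X$. The *likelihood map* of a density $f$ is the function $x\mapsto\int_{V(x)}f$ on $\mathcal F$. We write $\langle f,g\rangle=\int_{\mathcal X}fg$, and $|A|$ for the area of a region $A$.

**Planning and Regret.** Episode $t$ specifies an object $i_t$ and a start $x_0$. This sequence is fixed in advance. The object's position $y$ is drawn afresh from $f_{i_t}$. The planner, which may randomize, chooses a path $J=\langle x_1,\dots,x_k\rangle\in\mathcal F^k$.

The path divides the map into *cells*
$$A_j=V(x_j)\setminus\bigcup_{0\le l<j}V(x_l)\quad(0\le j\le k),\qquad A_{k+1}=\mathcal X\setminus\bigcup_{0\le l\le k}V(x_l).$$
Let $d_j=\sum_{l=1}^{j}\mathrm{dist}(x_{l-1},x_l)$, and fix a penalty $L_M>kD_M$. The loss is
$$L(y,J)=d_j\ \text{ on }A_j\ (0\le j\le k),\qquad L(y,J)=L_M\ \text{ on }A_{k+1}.\tag{1}$$

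The planner observes the index of the cell containing $y$. This is equivalent to one binary detection signal per visited point. With an independent probability $p<1$ the detector fails, in which case the loss is $L_M$ and the observed index is $k+1$. The regret is therefore
$$R_T=(1-p)\sum_{t=1}^T\Bigl(\langle f_{i_t},L(\cdot,J_t)\rangle-\min_J\langle f_{i_t},L(\cdot,J)\rangle\Bigr).$$
The approximation in [1] replaces the probability of $A_j$ by that of $V(x_j)$. We do not make this replacement.

Rudra et al. charge $L_M$ when the object is not found, and assume that this happens only through detector failure. That assumption cannot hold for every freely chosen path, so we treat both natural readings. Theorems 1 and 2 allow all paths and charge $L_M$ for any miss. Theorem 3 allows only *covering paths*, those with $A_{k+1}=\emptyset$.

**Algorithm.** Call a scene *polygonal* if $\mathcal F$ is a connected finite union of nondegenerate triangles. Occupancy grids are examples.

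For small $\varrho$, such a scene has a set $G_\varrho$ of $O(\varrho^{-2})$ points with two properties. The disc of radius $\varrho$ about each point lies in $\mathcal F$, and every feasible point is within shortest-path distance $O(\varrho)$ of $G_\varrho$. To obtain it, shrink each triangle about its incenter until its sides have moved by $\varrho$, and take a $\varrho$-net of each shrunken triangle.

For a path $J$, define $w_J(y)=1-d_j/L_M$, where $j\ge1$ is the first index with $\|y-x_j\|\le1$. Set $w_J(y)=0$ if there is no such index. Let $\widehat w_J$ be the Fourier transform of $w_J$.

> **Algorithm 1: Planning with random shifts** (one object, one start, horizon $T$).
>
> **Init:** Set $\epsilon=T^{-1/4}$ and $\varrho=\epsilon\sqrt{6\log T}$. Let $P$ be the Euclidean diameter of $\mathcal X$ plus 2, and let
> $$\Xi=\{\xi\in(2\pi/P)\mathbb Z^2:\|\xi\|\le4\epsilon^{-1}\sqrt{\log T}\}.$$
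> Start the phased elimination algorithm of [14] with arm set $G_\varrho^k$. The features of $J$ are the real and imaginary parts of $(\widehat w_J(\xi))_{\xi\in\Xi}$.
>
> **For** $t=1,\dots,T$:
> 1. Get an arm $J=\langle x_1,\dots,x_k\rangle$ from phased elimination.
> 2. Draw $Z\sim\mathcal N(0,\epsilon^2I)$, and reset $Z=0$ if $\|Z\|>\varrho$.
> 3. Execute $\langle x_1+Z,\dots,x_k+Z\rangle$ and observe the index $j$.
> 4. If $1\le j\le k$, return the reward $1-d_j/L_M$, with $d_j$ computed on the unshifted path. Otherwise return 0.

For the finitely many horizons at which $G_\varrho$ is undefined, play arbitrarily. In general, run one copy for each (object, start) pair, with doubling horizons.

Discretization alone would give a linear model with error $\epsilon$ in dimension about $\epsilon^{-2}$. A linear bandit can amplify such an error by the square root of the dimension [14], which would destroy the bound. The random shift makes the error negligible.

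**Regret Analysis.** Our main result is the lower bound.

**Theorem 1.** *For every $k\ge1$ there is a scene, with $\mathcal F$ and $\mathcal X$ rectangles and a fixed start, such that the following holds for every sufficiently large $L_M$. There are constants $c,f_{\max}>0$ and a function $q:\mathcal F\to(0,1)$ such that, for all $n\ge1$, $T\ge n/c$ and $p<1$, every planner has*
$$\mathbb E R_T\ \ge\ c\,(1-p)\,n^{1/4}T^{3/4}$$
*for some densities $f_1,\dots,f_n\le f_{\max}$ whose likelihood maps all equal $q$. The objects are requested in cyclic order, and the planner may know $q$.*

**Theorem 2.** *Fix a polygonal scene, $k$, $L_M$ and $f_{\max}$. There is a constant $C$ such that, for any densities bounded by $f_{\max}$ and any sequence with at most $N$ distinct (object, start) pairs, Algorithm 1 has*
$$\mathbb E R_T\ \le\ C\,N^{1/4}T^{3/4}\log(2T).$$

**Theorem 3.** *Let $k=9$, and restrict both the planner and the benchmark to covering paths. There are absolute constants $c,f_{\max}>0$ with the following property. For all $n\ge1$ and $T\ge n/c$ there are a scene admitting covering paths, a fixed start and a function $q$ such that, with objects requested in cyclic order, every planner has*
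$$\mathbb E R_T\ \ge\ c\,(1-p)\,D_M\,n^{1/4}T^{3/4}$$
*for some densities $f_1,\dots,f_n\le f_{\max}$ whose likelihood maps all equal $q$.*

For a fixed start and fixed $p$, Theorems 1 and 2 match in both $n$ and $T$ up to one logarithm. Theorem 3 shows that the obstruction remains when the regret consists entirely of travelled distance.

The hard instances satisfy the logistic assumption of [1] in feature dimension one, with a known parameter. Indeed, $q$ is bounded away from 0 and 1, uniformly in $n$ and $T$. So $q(x)=\sigma(\theta\phi(i,x))$, where $\sigma$ is the sigmoid, $\theta=B$ is a large constant, and $\phi=\sigma^{-1}(q)/B\in[-1,1]$.

## 3 Proposed Construction

This section explains the ideas behind Theorem 1 for one object. Throughout, $\lambda=\lceil T^{1/4}\rceil$.

### 3.1 Invisible perturbations

Let $\mathcal J_0,\mathcal J_1$ be the Bessel functions of the first kind, and let $\nu_1<\nu_2<\cdots$ be the positive zeros of $\mathcal J_1$. In polar coordinates $(\rho,\varphi)$, define
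$$h(y)=\lambda^{-1/2}\sum_{m=\lambda+1}^{3\lambda}(-1)^{m+1}\mathcal J_1(\nu_m\rho)\cos\varphi,\qquad h_z(y)=h(y-z).\tag{2}$$

The function $h_z$ is uniformly bounded and integrates to zero over every unit disc. Inside $V(z)$, it moves mass of order $1/\lambda$ from the left rim to the right rim. A single look from $z$ cannot notice this. If an earlier look has already cleared part of the left rim, however, the look from $z$ becomes better by order $1/\lambda$.

### 3.2 A plateau of optimal paths

We place heavy uniform mass on the start's disc and on $k-1$ further discs. This pins down $k-1$ vantage points. A lighter half-ring makes the remaining look overlap the last heavy disc.

The value of that look has a smooth maximum as a function of its distance from the disc's center. By solving an Abel integral equation, we find a small change of density that makes this maximum exactly flat. The last vantage point can then lie anywhere in an annular sector. At resolution $1/\lambda$, the sector offers about $\lambda^2$ hiding places for $z$.

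### 3.3 Information in the signals

Averaged over $z$, a near-optimal path yields information $O(\lambda^{-4})$ per episode. A planner might do better by using two nearby looks to isolate a thin crescent. We show that no path yields more than $O(\lambda^{-3})$, and that any path with a thin cell incurs constant regret.

The planner must therefore either spend regret $\lambda^3$ on exploration or lose order $1/\lambda$ in a constant fraction of episodes. Both alternatives cost order $T^{3/4}$.

## 4 Limitations and Future Work

A factor $\log T$ separates our bounds, and we have not optimized the dependence on $k$. Algorithm 1 enumerates a number of paths exponential in $k$. Its guarantee is informative only when the number of (object, start) pairs is small compared with $T$.

The scene in Theorem 3 depends on the horizon and has corridors of zero width. We claim no matching upper bound for covering paths. The hard densities oscillate at a scale that shrinks with $T$, so smoothness assumptions may give better rates.

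Our lower bounds concern the binary signals of the theoretical model in [1]. The system implemented there also triangulates the object's position, and this extra information can change the rate. In the setting of Theorem 3 with $p=0$,
$$L(y,J)=\sum_{j=0}^{k-1}(d_{j+1}-d_j)\,\mathbf 1\{y\notin V(x_0)\cup\dots\cup V(x_j)\}.$$
Unions of nine discs have finite VC dimension. If positions are revealed, choosing the empirically best path for each object therefore has regret $O(D_M\sqrt{nT})$. We leave open the rate when positions are revealed but paths may miss the object.

# APPENDIX

## A Theoretical Underpinning

We prove four lemmas and then the theorems. The positive constants $c,C$ may change from line to line, but never depend on $\lambda,T,n$ or $p$.

We use the following standard facts [15]:

- $\mathcal J_0'=-\mathcal J_1$, and $|\mathcal J_1(t)|,|\mathcal J_1'(t)|\le Ct^{-1/2}$ for $t>0$.
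- $\mathcal J_0(t)=\sqrt{2/(\pi t)}\cos(t-\pi/4)+O(t^{-3/2})$, and $\nu_m=(m+\frac14)\pi+o(1)$.
- The indicator of the unit disc has Fourier transform $2\pi\mathcal J_1(\|\xi\|)/\|\xi\|$.
- With $e_\vartheta=(\cos\vartheta,\sin\vartheta)$ and $y=\rho e_\varphi$,
$$\mathcal J_1(\nu\rho)\cos\varphi=\frac1{2\pi i}\int_0^{2\pi}e^{i\nu y\cdot e_\vartheta}\cos\vartheta\,d\vartheta.\tag{3}$$

**Lemma 1.** *Let $\mathcal X$ be a rectangle or a finite union of unit discs. For large $\lambda$, the function (2) has the following properties.*

*(i) $|h|\le C$, and $h$ integrates to zero over every unit disc.*

*(ii) Every measurable $A\subseteq\mathcal X$ satisfies*
$$\int_{\mathcal X}\Bigl(\int_Ah_z\Bigr)^2dz\le C\lambda^{-3}|A|.$$
*If $A$ is a Boolean combination of $\mathcal X$ and a bounded number of unit discs, the left side is also at most $C\lambda^{-4}$.*

*(iii) Let $w$ be a fixed function that depends only on membership in finitely many unit discs. Suppose $z$ is neither a center of one of these discs nor on its boundary. Then, for an absolute constant $\kappa>0$,*
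$$\lim_{\lambda\to\infty}\lambda\int_{\|y-z\|\le1}h_zw=\kappa\int_0^{2\pi}w(z+e_\varphi)\cos\varphi\,d\varphi.$$

*Proof.* (i) Bounding (2) term by term gives $|h|\le C\rho^{-1/2}$. Alternatively, group the $2\lambda$ terms into consecutive pairs and use
$$|\mathcal J_1(\nu_{m+1}\rho)-\mathcal J_1(\nu_m\rho)|\le C\rho(\lambda\rho)^{-1/2}.$$
This gives $|h|\le C\rho^{1/2}$, so $h$ is bounded. By (3), $h$ is a superposition of plane waves at frequencies where the disc's Fourier transform vanishes. Its integral over every unit disc is therefore zero.

(ii) By (3), $h(y)=\int e^{iy\cdot\xi}d\mu(\xi)$, where $\mu$ is supported on the circles $\|\xi\|=\nu_m\ge3\lambda$. Its density with respect to arc length is at most $C\lambda^{-3/2}$ in absolute value. The circles are spaced about $\pi$ apart, so $|\mu|$ gives mass at most $C\lambda^{-3/2}$ to every unit square.

Fix a smooth compactly supported $\chi$ equal to 1 on $\mathcal X-\mathcal X$. Since $\widehat{\chi h}=\widehat\chi*\mu$ and $\widehat\chi$ decays faster than any power,
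$$|\widehat{\chi h}(\xi)|\le C\lambda^{-3/2}\ \text{ for all }\xi,\qquad|\widehat{\chi h}(\xi)|\le C\lambda^{-2}\ \text{ for }\|\xi\|\le\lambda.$$
Plancherel's theorem, applied to $z\mapsto\int_A(\chi h)(y-z)\,dy$, bounds the left side in (ii) by
$$C\lambda^{-4}|A|+C\lambda^{-3}\int_{\|\xi\|>\lambda}|\widehat{\mathbf 1_A}|^2.\tag{4}$$
This is at most $C\lambda^{-3}|A|$.

Discs and rectangles satisfy $|A\triangle(A+u)|\le C\|u\|$, and hence so do Boolean combinations of boundedly many of them. Also,
$$\int|\widehat{\mathbf 1_A}(\xi)|^2\,|e^{iu\cdot\xi}-1|^2d\xi=4\pi^2|A\triangle(A+u)|.$$
Average over $u\sim\mathcal N(0,\lambda^{-2}I)$. The factor $|e^{iu\cdot\xi}-1|^2$ has mean $2(1-e^{-\|\xi\|^2/(2\lambda^2)})$, which is at least $c$ when $\|\xi\|>\lambda$. So the integral in (4) is at most $C/\lambda$.

(iii) Put $\Phi(\rho)=\rho\int_0^{2\pi}w(z+\rho e_\varphi)\cos\varphi\,d\varphi$. This function is continuous and vanishes near 0. On each of finitely many intervals, it is a linear combination of coordinates of intersection points of circles. Each coordinate is a polynomial in $\rho$ plus a multiple of the square root of a polynomial. Hence $\Phi$ is absolutely continuous, and
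$$\int_0^1\mathcal J_1(\nu\rho)\Phi(\rho)\,d\rho=-\frac{\mathcal J_0(\nu)\Phi(1)}{\nu}+\frac1\nu\int_0^1\mathcal J_0(\nu\rho)\Phi'(\rho)\,d\rho.$$
The last term is $o(\nu^{-3/2})$, by the asymptotics of $\mathcal J_0$ and the Riemann–Lebesgue lemma. Moreover, $\mathcal J_0(\nu_m)=(-1)^m\sqrt{2/(\pi\nu_m)}\,(1+o(1))$. The expression under the limit in (iii) is thus
$$\bigl(\sqrt{2/\pi}\,\Phi(1)+o(1)\bigr)\,\lambda^{1/2}\sum_{m=\lambda+1}^{3\lambda}\nu_m^{-3/2}.$$
Finally, $\lambda^{1/2}\sum_m\nu_m^{-3/2}\to2\pi^{-3/2}(1-3^{-1/2})>0$. ∎

For the next lemma, let $\mathcal X$ be as in Lemma 1, and suppose it contains the full unit disc about every feasible point. Fix a start, a compact set of admissible paths, and a scale $\Gamma$ such that $\ell_J=L(\cdot,J)/\Gamma\le1$ for all admissible $J$. Given a density $f_0$, write
$$\Delta(J)=\langle f_0,\ell_J\rangle-\min_{J'\text{ admissible}}\langle f_0,\ell_{J'}\rangle.$$

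**Lemma 2.** *Let $a\le f_0\le1/a$ for some $a>0$, and let $\lambda=\lceil T^{1/4}\rceil$. Assume:*

*(a) If $J$ is admissible and $\Delta(J)<a$, every cell of $J$ is empty or has area at least $a$.*

*(b) There is a set $Q\subseteq\mathcal X$ of area at least $a$ such that each $z\in Q$ has an admissible path $J^z$ with $\Delta(J^z)\le\lambda^{-2}$ and $\langle h_z,\ell_{J^z}\rangle\le-a/\lambda$.*

*Then, for $T\ge1/c$, there is a prior on densities bounded by $2/a$, all with the likelihood map of $f_0$, under which every single-object planner has $\mathbb ER_T\ge c(1-p)\Gamma T^{3/4}$. Here $c$ depends only on $a$, $k$ and $\mathcal X$.*

*Proof.* We first correct the total mass. Let $m_z=\int_{\mathcal X}h_z$. By Lemma 1(ii) and Markov's inequality, we may discard at most half of $Q$ and assume $|m_z|\le C\lambda^{-2}$ on $Q$.

If some bounded function has integral zero over all unit discs and integral 1 over $\mathcal X$, fix one and call it $u$. Otherwise every $m_z$ is zero, and we set $u=0$. Put
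$$\tilde h_z=h_z-m_zu,\qquad f_z=f_0+\eta\tilde h_z.$$
For a small constant $\eta>0$, each $f_z$ is a density between $a/2$ and $2/a$ with the likelihood map of $f_0$. The prior gives probability $1/2$ to $f_0$, and otherwise draws $f_z$ with $z$ uniform on $Q$.

By Lemma 1(ii), every cell $A$ of every path satisfies
$$\mathbb E_z\Bigl(\int_A\tilde h_z\Bigr)^2\le C\min\{\lambda^{-3}|A|,\lambda^{-4}\}.\tag{5}$$

Let $\mathrm{kl}_z(J)$ be the KL divergence of the signal law under $f_0$ with respect to that under $f_z$, when $J$ is played. Detector failure can only reduce this divergence. Bounding KL by chi-square gives
$$\mathbb E_z\,\mathrm{kl}_z(J)\le\frac{2\eta^2}{a}\sum_{j:\,|A_j|>0}\frac{\mathbb E_z(\int_{A_j}\tilde h_z)^2}{|A_j|}\le C\eta^2\bigl(\lambda^{-4}+\lambda^{-3}\Delta(J)\bigr).\tag{6}$$
For the last inequality, use (a) and the second bound in (5) when $\Delta(J)<a$. Use the first bound in (5) otherwise.

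Let $\mathbb P_0$ and $\mathbb P_z$ be the laws of the whole interaction, and put $\Sigma=\mathbb E_0\sum_t\Delta(J_t)$. If $\Sigma\ge\lambda^3$, the regret under $f_0$ already proves the claim. Otherwise, the chain rule, (6) and $T\le\lambda^4$ give
$$\mathbb E_z\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le C\eta^2.$$
This $C$ does not depend on $\eta$ or on the planner. By Pinsker's inequality, we can fix $\eta$ so that $\mathbb E_z\mathrm{TV}(\mathbb P_0,\mathbb P_z)\le1/4$.

Call $J$ *lucky for $z$* if $\langle\tilde h_z,\ell_J\rangle<-a/(2\lambda)$. The function $\ell_J$ is a combination of $k+2$ cell indicators with coefficients in $[0,1]$. By (5) and Markov's inequality, a fixed $J$ is lucky for at most a fraction $C\lambda^{-2}\le1/4$ of the points $z$.

Averaged over $z$, the expected fraction of lucky episodes is thus at most $1/4$ under $\mathbb P_0$, and at most $1/2$ under $\mathbb P_z$. By (b), every path that is not lucky satisfies
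$$\langle f_z,\ell_J-\ell_{J^z}\rangle\ge-\lambda^{-2}+\eta\Bigl(\frac a{2\lambda}-C\lambda^{-2}\Bigr)\ge\frac{\eta a}{4\lambda}$$
for large $\lambda$. The average regret under $f_z$ is therefore at least $(1-p)\Gamma\eta aT/(8\lambda)$. ∎

The next two lemmas use the law of cosines. The circle of radius $\rho>1$ about the origin meets the unit disc about $x$, with $\|x\|=s$, in an arc of half-angle $\alpha$, where
$$\cos\alpha=\frac{\rho^2-1+s^2}{2\rho s}.\tag{7}$$
The arc is empty if the right side exceeds 1.

**Lemma 3.** *Fix $0<s_0<3/2$, and let $\psi\in C^2[0,3/2]$ vanish on $[0,s_0]$. There is a radial function $\gamma$, supported in $1+s_0\le\|y\|\le5/2$, such that*
$$\int_{\|y-x\|\le1}\gamma=\psi(\|x\|)\ \text{ for }\|x\|\le\tfrac32,\qquad\|\gamma\|_\infty\le C(s_0)\sup_{t\le3/2}\int_0^t\frac{|\psi''(s)|}{\sqrt{t-s}}\,ds.$$

*Proof.* We use the classical reduction of an Abel equation to a Volterra equation [16]. Write $\rho=1+u$, and let $\bar\gamma(u)$ be the value of $\gamma$ at radius $\rho$. By (7),
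$$1-\cos\alpha=\frac{(s-u)(2+u-s)}{2(1+u)s}.$$
The function $\arccos(1-v)/\sqrt v$ is smooth and positive on $[0,1]$. So the arc length is $2\rho\alpha=\sqrt{s-u}\,K(s,u)$, with $K$ smooth and positive on $s_0\le u\le s\le3/2$. We must solve
$$\int_{s_0}^s\sqrt{s-u}\,K(s,u)\bar\gamma(u)\,du=\psi(s).$$

Define $(Ig)(t)=\int_{s_0}^tg(s)(t-s)^{-1/2}ds$. This operator is injective on continuous functions, since $(I^2g)(t)=\pi\int_{s_0}^tg$. Applying it gives the equivalent equation
$$\int_{s_0}^t(t-u)K_1(t,u)\bar\gamma(u)\,du=(I\psi)(t),\qquad K_1(t,u)=\int_0^1\sqrt{\tfrac v{1-v}}\,K(u+v(t-u),u)\,dv.$$
The kernel $K_1$ is smooth and positive. Both sides and their first derivatives vanish at $s_0$, so differentiating twice gives another equivalent equation:
$$K_1(t,t)\bar\gamma(t)+\int_{s_0}^t\partial_t^2\bigl[(t-u)K_1(t,u)\bigr]\bar\gamma(u)\,du=(I\psi'')(t).$$
This is a Volterra equation of the second kind with a continuous kernel. Successive approximation gives a continuous solution with $\|\bar\gamma\|_\infty\le C\|I\psi''\|_\infty$. ∎

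We now define the room for Theorem 1:
$$\mathcal F=[-6k,2]\times[-2,2],\qquad\mathcal X=[-6k-1,3]\times[-3,3].$$
Put $o_j=(6(j-k+1),0)$ for $0\le j\le k-1$, so that $o_{k-1}$ is the origin. The start is $o_0$. Write $J^x=\langle o_1,\dots,o_{k-1},x\rangle$, and let $x^{(1)}$ denote the first coordinate of $x$.

**Lemma 4.** *For every sufficiently large $L_M$ there are a density $f_0$, bounded above and away from zero, and a sector*
$$S=\{z:s_1\le\|z\|\le s_2,\ |\arg z|\le\pi/6\},\qquad0<s_1<s_2<3/2,$$
*such that $J^z$ is optimal for $f_0$ for every $z\in S$.*

*Proof.* Fix a nonzero smooth radial function $b\ge0$ supported in $1.2\le\|y\|\le1.4$, and let $b_+=b\,\mathbf 1\{y^{(1)}>0\}$. Put
$$g(\|x\|)=\int_{V(x)}b,\qquad g_+(x)=\int_{V(x)}b_+,\qquad g^*=\max g.$$

For $\rho\in[1.2,1.4]$, the right side of (7) exceeds $1/2$, is less than 1 at $s=1$, and is strictly increasing for $s\ge1$. This gives the first two facts below. The third follows by reflection in the vertical axis.

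- $g_+(x)\le g(\|x\|)$, with equality when $|\arg x|\le\pi/6$.
- $g(s)\le g(3/2)<g^*$ for $s\ge3/2$.
- $g_+(x)\le g^*/2$ when $x^{(1)}\le0$.

Choose $\delta>0$ with $g^*-\delta>\max\{g^*/2,g(3/2)\}$. Then $\mathcal K=\{g_+\ge g^*-\delta\}$ is a compact subset of $\{x^{(1)}>0,\ \|x\|<3/2\}$.

Let $\beta=\delta/10$ and $\Omega=\bigcup_{j=0}^{k-1}V(o_j)$. We take $f_0$ proportional to
$$f=H\mathbf 1_\Omega+b_++\beta+\gamma,\qquad|\gamma|\le\beta/2,$$
where $H$ is large and $L_M\ge H^2$. Steps 1–3 hold uniformly in $\gamma$ and $L_M$. Their constants do not depend on $H$, and $o(1)$ refers to $H\to\infty$.

An optimal path exists by compactness. It maximizes
$$W(J)=\int_Uf-\frac1{L_M}\sum_{j=1}^kd_j\int_{A_j}f,\qquad U=\bigcup_{j=0}^kV(x_j).\tag{8}$$
The subtracted term is at most $C/H$ and is $C/H$-Lipschitz in the vantage points. Fix an optimal path.

*Step 1: approximate positions.* Compare with $J^{(s,0)}$, where $g(s)=g^*$. This gives
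$$\int_Uf\ge\int_\Omega f+g^*-C/H,\tag{9}$$
and hence $|\Omega\setminus U|\le C/H$.

A unit disc meets at most one of the discs $V(o_j)$. So each of $V(o_1),\dots,V(o_{k-1})$ is met by one or two of the $k$ chosen discs. Two unit discs can cover a third only if one coincides with it, because any other unit disc covers less than half of its boundary. By compactness, each $o_j$ with $j\ge1$ has a vantage point within distance $o(1)$.

Call the remaining vantage point $x$. Then
$$\int_Uf\le\int_\Omega f+g_+(x)+\tfrac32\pi\beta+o(1).$$
Since $\frac32\pi\beta<\delta/2$, inequality (9) gives $x\in\mathcal K$. For $k=1$, Steps 2 and 3 are unnecessary.

*Step 2: exact positions.* Let $v$ be the largest displacement of these $k-1$ vantage points from their $o_j$. The corresponding disc leaves uncovered a lune of $V(o_j)$. At angle $|\vartheta|<\pi/2$ from its middle, the lune has radial thickness $v\cos\vartheta+O(v^2)$.

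Only $V(x)$ can cover part of this lune, and only if $j=k-1$. Since $\mathcal K$ stays away from the origin, the part of $V(x)$ near the unit circle lies in a sector of opening at most $\pi-c$. Hence $|\Omega\setminus U|\ge cv$.

Moving all $k-1$ points to their $o_j$ therefore increases $W$ by at least $(cH-C)v$. For large $H$, optimality forces $v=0$.

*Step 3: the order.* In any order, every point of $V(o_j)$ is spotted after distance at least $6j$. The path $J^x$ attains equality for all of them.

In any other order, some $o_j$ is preceded by a point lying at least $c$ further right. It is then reached after distance at least $6j+c$. Its cell contains $V(o_j)\setminus V(x)$, which has area at least $c$. So the sum in (8) exceeds its value for $J^x$ by at least $cH-C>0$, while $U$ is unchanged.

Thus every optimal path has the form $J^x$ with $x\in\mathcal K$.

*Step 4: flattening.* For $s=\|x\|\le3/2$, put
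$$\omega(s)=1-\frac{6(k-1)+s}{L_M},\qquad G(s)=\omega(s)\bigl(g(s)+\beta\,|V(x)\setminus V(0)|\bigr).$$
We have $G(0)=0$, $G(3/2)<g^*-\delta/2$ and $\max G\ge g^*-o(1)$. Fix $H$ large enough for all the preceding steps and for $\max G>g^*-\delta/2$. Then $G$ attains its maximum at an interior point $s^*$, near which it is smooth.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. For small $r>0$, set
$$\psi(s)=\chi\Bigl(\frac{s-s^*}r\Bigr)\frac{G(s^*)-G(s)}{\omega(s)}.$$
Because $G'(s^*)=0$, the function $\psi''$ is bounded uniformly in $r$. It is supported on an interval of length $4r$. Lemma 3, with $s_0=s^*/2$, gives $\gamma$ with $\|\gamma\|_\infty\le C\sqrt r$. Take $r$ small enough that this is at most $\beta/2$.

For this $\gamma$, there is a constant $W_0$ such that, whenever $s=\|x\|\le3/2$,
$$W(J^x)\le W_0+G(s)+\omega(s)\psi(s)\le W_0+G(s^*).$$
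Both inequalities are equalities when $|s-s^*|\le r$ and $|\arg x|\le\pi/6$. By Step 3, all these paths are optimal. ∎

*Proof of Theorem 1.* We apply Lemma 2 to the density of Lemma 4, with all paths admissible and $\Gamma=L_M$.

For (a), we first show that every cell of an optimal path has positive area. This is clear for $A_0$, and holds for $A_{k+1}$ because $|\mathcal F|>(k+1)\pi$. If another cell had area zero, we could delete its vantage point and append a feasible point not yet seen. Outside a null set, no detection would be delayed. A set of positive mass would cost at most $kD_M$ instead of $L_M$, contradicting optimality.

Cell areas and $\Delta$ are continuous on the compact set $\mathcal F^k$. So (a) holds for small $a$.

For (b), let $z\in S$. Then $\Delta(J^z)=0$ and
$$\ell_{J^z}=\ell^\circ-\omega(\|z\|)\,\mathbf 1_{V(z)\setminus V(0)},$$
where $\ell^\circ$ is the normalized loss of $\langle o_1,\dots,o_{k-1}\rangle$. By Lemma 1(ii), $\lambda\langle h_z,\ell^\circ\rangle\to0$ in $L^2(S)$.

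The disc $V(0)$ covers an arc of the boundary of $V(z)$ that is centered in direction $-z$ and has half-angle $\arccos(\|z\|/2)$. By Lemma 1(iii), for $\|z\|\ne1$,
$$\lambda\int_{V(z)\setminus V(0)}h_z\ \longrightarrow\ 2\kappa\cos(\arg z)\sqrt{1-\|z\|^2/4}\ \ge\ c.$$
So $\lambda\langle h_z,\ell_{J^z}\rangle$ converges in measure on $S$ to a function that is at most $-c$. For small $a$ and all large $\lambda$, (b) holds on at least half of $S$. This proves the case $n=1$, with $q$ the likelihood map of $f_0$.

For $n$ objects, draw their densities independently from the prior for horizon $\lfloor T/n\rfloor$. On the episodes of one object, the planner acts as a randomized single-object planner, since the other objects can be simulated. Regret is nonnegative in every episode, so the Bayes regret is at least $c(1-p)\,n\lfloor T/n\rfloor^{3/4}$. Some choice of densities attains this bound. ∎

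*Proof of Theorem 2.* We use [14, Proposition 5.1]. Suppose $K$ arms have rewards in $[0,1]$, with means within $\varepsilon$ of a linear function of known $d$-dimensional features. Then phased elimination has expected regret at most
$$C\bigl(\sqrt{dT\log(TK)}+\varepsilon T\sqrt d\log T\bigr).\tag{10}$$

Consider one object with density $f$, one start, and large $T$. Put $\tilde f=(1-p)f\,\mathbf 1_{\mathcal X\setminus V(x_0)}$ and $v(J)=\langle\tilde f,w_J\rangle$. The expected loss of $J$ is a constant minus $L_Mv(J)$.

Suppose each vantage point moves by shortest-path distance at most $\delta$. Each $d_j$ then changes by at most $2k\delta$, and each disc changes by a set of area at most $4\delta$. Since $f\le f_{\max}$, the value $v$ changes by $O(\delta)$. Restricting to $G_\varrho^k$ and applying the random shifts therefore cost $O(\varrho T)$ in total. For the same reason, the mean reward $\mu(J)$ of an arm is within $O(\varrho)$ of $v(J)$.

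Let $\mathcal N_\epsilon$ be the density of $\mathcal N(0,\epsilon^2I)$. The shift is reset with probability $e^{-\varrho^2/(2\epsilon^2)}=T^{-3}$. Hence
$$\mu(J)=\iint\tilde f(y)\,w_J(y')\,\mathcal N_\epsilon(y-y')\,dy\,dy'+O(T^{-3}).\tag{11}$$
On the support of the integrand, $\|y-y'\|\le P-1$.

Poisson summation gives
$$\sum_{u'\in P\mathbb Z^2}\mathcal N_\epsilon(u+u')=P^{-2}\sum_{\xi\in(2\pi/P)\mathbb Z^2}e^{-\epsilon^2\|\xi\|^2/2}e^{i\xi\cdot u}.$$
For $\|u\|\le P-1$, the terms with $u'\ne0$ total $O(T^{-3})$. The terms with $\xi\notin\Xi$ total at most
$$T^{-4}\sum_\xi e^{-\epsilon^2\|\xi\|^2/4}=O(T^{-4}\epsilon^{-2})=O(T^{-3}).$$
Substituting into (11),
$$\mu(J)=\sum_{\xi\in\Xi}\Bigl(P^{-2}e^{-\epsilon^2\|\xi\|^2/2}\int\tilde f(y)e^{i\xi\cdot y}dy\Bigr)\widehat w_J(\xi)+O(T^{-3}).$$

So (10) applies with $d=O(\sqrt T\log T)$, $\log K=O(k\log T)$ and $\varepsilon=O(T^{-3})$. The total regret is $O(T^{3/4}\log T)$.

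Doubling horizons changes only the constant. If the $N$ pairs occur $T_1,\dots,T_N$ times, then $\sum_jT_j^{3/4}\le N^{1/4}T^{3/4}$, which completes the proof. ∎

*Proof of Theorem 3.* We verify Lemma 2 with absolute constants. The passage to $n$ objects is as in Theorem 1, using the scene for horizon $\lfloor T/n\rfloor$.

*The scene.* Define eight *tips*: $o_1,\dots,o_4$ are $(-\frac12,j)$ for $j=0,1,2,3$, and $o_5,\dots,o_8$ are $(\frac12,j)$ for $j=3,2,1,0$. Let $\mathcal X$ be the union of their unit discs, and let $\Pi=[-\frac14,\frac14]\times[\frac14,\frac{11}4]$. The feasible set has three parts:

- The *hall* $[-\frac18,\frac18]\times[\frac13,\frac83]$, which contains the start $x_0=(0,\frac13)$.
- Eight *spurs*, each a segment joining a tip to its nearest point of $\Pi$.
- A *corridor*, which is a simple polygonal line in $\Pi$ meeting the hall only at its first point. It runs around the hall and zigzags so as to reach the spur of $o_j$ after length $j\lambda^3$, ending at the last spur.

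Thus $D_M=8\lambda^3+O(1)$. Take $\Gamma=9D_M$.

We check that $\mathcal X$ contains the unit disc about every feasible point. The boundary of $\mathcal X$ consists of eight arcs. They meet at the corners $(\pm\frac{1+\sqrt3}2,j+\frac12)$ for $j=0,1,2$, and at $(0,-\frac{\sqrt3}2)$ and $(0,3+\frac{\sqrt3}2)$.

A feasible point $x$ other than a tip lies in the interior of the tips' convex hull. If its nearest boundary point $y$ were interior to the arc about $o_j$, then $x$ would lie on the segment $[o_j,y]$. That segment avoids the interior of the hull, so the nearest boundary point is a corner. Every corner is at distance at least 1 from $\Pi$ and from the spurs, as required.

The point $(\pm\frac32,j)$ is visible only from the tip $(\pm\frac12,j)$. The covering paths are therefore exactly those consisting of all eight tips and one spare point.

*The plateau.* Put $\tau(y)=\min\{j:y\in V(o_j)\}$ and $f_0=\zeta/\tau$, where $\zeta$ normalizes. Consider a covering path $J$ whose spare point $x$ has cell $A$. A position $y\notin V(x_0)\cup A$ is spotted from a tip of index at least $\tau(y)$. So
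$$\langle f_0,L(\cdot,J)\rangle\ge\zeta\lambda^3\bigl(|\mathcal X|-\pi-|A|\bigr)+\tfrac\zeta8|A|\,\mathrm{dist}(x_0,x).\tag{12}$$

Let $S$ be a small fixed square about $(0,\frac52)$. For $z\in S$, the discs $V(z)$ and $V(x_0)$ are disjoint. The path $J^z=\langle z,o_1,\dots,o_8\rangle$ has
$$L(\cdot,J^z)=\lambda^3\tau\,\mathbf 1_{\mathcal X\setminus V(x_0)}-\lambda^3\tau\,\mathbf 1_{V(z)}+O(1),\tag{13}$$
uniformly on $\mathcal X$. Its expected loss is $\zeta\lambda^3(|\mathcal X|-2\pi)+O(1)$. Comparing with (12) gives $\Delta(J^z)=O(\lambda^{-3})$ and
$$\Delta(J)\ge c(\pi-|A|)+c|A|\,\mathrm{dist}(x_0,x)/\lambda^3-O(\lambda^{-3}).$$

*Condition (a).* For small $a$ and large $\lambda$, the inequality $\Delta(J)<a$ forces $|A|\ge\pi/2$ and $\mathrm{dist}(x_0,x)<\lambda^3$. In particular, $x\in\Pi$.

The points of $\mathcal X$ within distance $1/5$ of $(\pm\frac32,j)$ are invisible from $\Pi$ and from all other tips. They therefore belong to the cell of the tip $(\pm\frac12,j)$. Since $A_0$ is a disc and $A_{k+1}$ is empty, (a) holds.

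*Condition (b).* By (13) and Lemma 1, $\lambda\langle h_z,\ell_{J^z}\rangle$ converges in measure on $S$ to
$$-\frac\kappa{72}\int_0^{2\pi}\tau(z+e_\varphi)\cos\varphi\,d\varphi.$$
The left tips have the smaller indices. So the value of $\tau$ at a point with $y^{(1)}>0$ is at least its value at the mirror image in the vertical axis, and strictly larger when $y^{(1)}>\frac12$. The integral is therefore positive at $z=(0,\frac52)$. By continuity, it is bounded away from zero on $S$ if $S$ is small. This proves (b) for all large $\lambda$.

The objects $\mathcal X$, $f_0$ and $S$ do not depend on $\lambda$, so all constants are absolute. Lemma 2 gives $\mathbb ER_T\ge c(1-p)D_MT^{3/4}$ for one object, and the theorem follows. ∎
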